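# Adjusting for Dosage Selection Bias is Computationally Hard: Sharp Rates for Continuous-valued Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating the effects of continuous interventions are usually justified through identification or statistical rates. We show that running time is a separate obstacle. We study a dose-response curve of bounded variation, with a scalar dosage, an additive patient baseline and a fixed number $p$ of features. When the nuisance functions are Lipschitz in the features, the minimax integrated squared error from $N$ patients is $N^{-\min\{2/3,\,6/(p+3)\}}$, up to logarithms. Under the planted clique hypothesis, the best exponent achievable in polynomial time is exactly $\min\{2/3,\,6/(p+4)\}$. From six features onwards, every efficient method therefore needs polynomially more patients than are statistically necessary. We determine both exponents for a range of Hölder classes, and show that they also govern how closely any counterfactual generator can approach the optimum of the SCIGAN game.

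## 1 Introduction

Deciding how much of a treatment to give requires knowing how outcomes respond to the dosage. This response often has to be learned from observational records. Each patient in such records received one dosage, chosen with their features in view. A direct comparison of dosages then mixes their effects with differences between the patients who received them.

Bica, Jordon and van der Schaar [1] argue that this selection bias is much harder to remove for continuous interventions than for discrete ones. In their method, SCIGAN, a generator completes a patient's response curve from the factual record. A discriminator then tries to find the factual point among finitely many points of the curve. Their analysis concerns the global optimum of the population game. It leaves open how close one can get to that optimum with $N$ patients, and whether a feasible training procedure can get that close.

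We answer both questions in the basic model where patients' response curves differ by a shift. Under the planted clique hypothesis, the two answers differ by a power of $N$. The separation concerns every polynomial-time method, whatever its architecture or loss, and it occurs in fixed dimension.

The mechanism is easiest to see for Lipschitz nuisances. Divide the dosages into $J\approx\eta^{-2}$ bins and mark $\sqrt J$ of them. Let a pattern in the features, varying at scale $\eta$, both raise the baseline and make the marked bins more likely. A dip of size about $\eta$ in the response curve can cancel the resulting bias in every single record. Missing this dip costs about $\eta^3$ in squared error.

The evidence for the dip lies in the $N^2\eta^p$ pairs of patients with nearly equal features. Their dosages form a graph on the bins, in which the marked bins span an unusually dense subgraph. Exhaustive search finds it from about $\eta^{-3}$ pairs. Finding it from substantially fewer than $\eta^{-4}$ pairs is as hard as finding a planted clique.

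Our contributions are four: (1) we determine the minimax rate; (2) we give a polynomial-time estimator; (3) we prove its exponent optimal among polynomial-time estimators, by converting a random graph into an observational study; (4) we transfer these bounds to the value of the SCIGAN game.

## 2 Related work

SCIGAN [1] extends GANITE [2] to continuous dosages. Tamano and Imaizumi [3] prove minimax rates for conditional outcome distributions using a Wasserstein game, and Luedtke and Fukumizu [4] give guarantees for debiased generative models. Bonvini and Kennedy [5] and Kim and Wang [6] obtain fast rates for average dose-response curves. For the conditional effect of a binary treatment, Kennedy et al. [7] and Liu and Neykov [8] establish minimax rates under conditions on the design. Their optimal estimators are efficiently computable second-order U-statistics.

Our model is also an additive regression with one rough component. Sufficient conditions for estimating the other component at the oracle rate are given in [9, 10]. None of the results above separates statistical from computational rates. Bhattacharya and Sen [11] find computational barriers in causal inference that arise from interference between units, whereas our patients are independent.

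We use several earlier ideas. The estimators combine g-estimation [12], second-order U-statistics [13] and multiscale residual constraints [14]. Coupled small-scale perturbations of the nuisances appear in [7, 15], and the decomposition of a sample into small clusters in [16]. Planted clique reductions for statistical problems were developed in [17–20]. Our conversion of a graph edge into weakly biased coins is the device of [18–20].

## 3 Problem formulation

We observe $N$ independent copies of $O=(X,D,Y)$. The features $X\in[0,1]^p$ have density $f$, the dosage $D\in[0,1]$ has conditional density $\pi(d\mid x)$, and $Y=Y(D)$. Distances between features are in the maximum norm. Fix $0<\beta\le\alpha\le1$.

**Assumption 1** (Unconfounded additive response). $Y(d)=b(X)+\tau(d)+\varepsilon$, where $\int\tau=0$ and $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,D)$.

**Assumption 2** (Overlap). The functions $f$ and $\pi$ take values in $[1/2,2]$.

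**Assumption 3** (Regularity). The curve $\tau$ has total variation at most $1$, $|b|\le1$, and
$$|b(x)-b(x')|,\ |f(x)-f(x')|\le\|x-x'\|^\beta,\qquad \|\pi(\cdot\mid x)-\pi(\cdot\mid x')\|_1\le\|x-x'\|^\alpha .$$

Call this model $\mathcal P$. All four functions are unknown. After rescaling, the model includes all bounded monotone and unimodal curves. Smoothness of a conditional law in $L^1$ is used, for example, in [21]. Several treatments can be represented by placing their dosage intervals end to end.

The worst-case mean integrated square error (MISE) is
$$\mathcal R_N(\hat\tau)=\sup_{P\in\mathcal P}\mathbb E_P\|\hat\tau-\tau\|_2^2 .$$
In a randomised trial the optimal rate is $N^{-2/3}$ [22, 23].

We also measure a generator $\mathbf G$ by its performance in the game of [1]. Fix $n\ge2$, and draw a new patient and $n-1$ uniform dosages. Insert the factual dosage at a uniformly random position $j^*$ to form $\tilde D$. Let $\tilde Y$ contain $Y$ at position $j^*$ and the values of the curve $\mathbf G(X,D,Y,Z)$ elsewhere, where $Z$ is independent noise. With $\mathrm I$ denoting mutual information, define
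$$\mathcal A_n(\mathbf G)=\sum_{j=1}^n \mathrm I\big(1\{j^*=j\};\tilde Y\mid X,\tilde D\big).$$
This is the amount by which seeing the outcomes lowers the cross-entropy loss of the optimal dosage discriminator. It is zero at the optimum of the game.

An estimator or generator is *polynomial-time* if a randomised Turing machine can compute its value to within $1/N$ in $N^{O(1)}$ steps, reading binary digits of the sample and of its arguments. We take $\alpha,\beta$ rational when discussing running time.

**Hypothesis 1** (Planted clique). Fix $\gamma\in(0,1/2)$. Consider testing the random graph $G(J,1/2)$ against the same graph with a clique added on $\lfloor J^\gamma\rfloor$ uniformly chosen vertices. For every randomised polynomial-time test, the sum of the two error probabilities has a positive lower limit as $J\to\infty$.

## 4 Matched-pair games

For the constructions in this section and Appendix B, we discard at most half of the data so that $N$ is a power of two.

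### 4.1 Counterfactual generator

A candidate curve $t$ defines the generator
$$\mathbf G_t(x,d_f,y_f)(d)=y_f+t(d)-t(d_f).$$
Divide $[0,1]$ into $N$ equal cells. We search over the set $\mathcal V$ of curves that are constant on cells and have mean zero and variation at most $1$. Write $R_t=Y-t(D)$. For the true curve, this residual is independent of the dosage given the features.

### 4.2 Counterfactual discriminator

The discriminator chooses a nonempty union of cells $E$. It asks whether patients with $D\in E$ have different residuals from their neighbours in feature space. We write $\rho$ for the length of $E$ and $K$ for its number of components.

Let $\mathcal H$ contain the scales $\eta=2^{-l}$ with $N^{-2}\le\eta^p\le N^{-1}$. Let $\eta_0=\max\mathcal H$ and $m_\eta=N^2\eta^p$. Write $x\sim x'$ if the two points lie in the same dyadic cube of side $\eta$, and let $\Pi_\eta$ average functions over these cubes.

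Form two independent samples with Poisson$(N/4)$ sizes, returning zero in the exponentially unlikely event that the data run out. For functions $F,F'$ of an observation, use the first sample to compute
$$U_\eta(F,F')=\frac{16}{m_\eta}\sum_{i\ne j:\,X_i\sim X_j}F(O_i)F'(O_j).$$
Its expectation is $B_\eta(F,F')=\langle\Pi_\eta\Gamma F,\Pi_\eta\Gamma F'\rangle$, where $\Gamma F(x)=f(x)\mathbb E[F\mid X=x]$. Abbreviating $1_E(D)$ to $1_E$, the discriminator's population score is
$$T_\eta(E,t)=B_\eta(1_ER_t,1)-B_\eta(1_E,R_t).\tag{1}$$

Given estimates $\hat T$ and tolerances $\omega$, we return a curve $\hat\tau\in\mathcal V$ satisfying
$$|\hat T_\eta(E,\hat\tau)|\le6\eta^\beta\min(\eta^\alpha,\rho)+2\omega_\eta(E)\quad\text{for all }\eta\in\mathcal H\text{ and all }E,\tag{2}$$
or zero if there is none.

The *direct* discriminator replaces $B$ by $U$ in (1). The *compressed* discriminator uses the second sample to group dosage sets that are confounded in nearly the same way. At each scale it then estimates only one correction per group. It finds the groups by exhaustive search. Appendix B gives the details and the tolerances.

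### 4.3 Theoretical analysis

Define
$$r_{\rm stat}=\min\Big\{\frac23,\ \frac{2(\alpha+2\beta)}{p+\alpha+\beta+\min(\alpha,2\beta)}\Big\},\qquad r_{\rm poly}=\min\Big\{\frac23,\ \frac{2(\alpha+2\beta)}{p+\alpha+3\beta}\Big\}.$$

**Theorem 1.** There is a constant $C$ such that, for all large $N$,
$$N^{-r_{\rm stat}}(\log N)^{-C}\le\inf_{\hat\tau}\mathcal R_N(\hat\tau)\le N^{-r_{\rm stat}}(\log N)^C .$$

**Theorem 2.** (a) The direct discriminator gives a polynomial-time estimator with $\mathcal R_N\le N^{-r_{\rm poly}}(\log N)^C$ for all large $N$.

(b) Under Hypothesis 1, for every polynomial-time estimator and every $\delta>0$, we have $\mathcal R_N\ge N^{-r_{\rm poly}-\delta}$ for all large $N$.

**Theorem 3.** Fix $n\ge2$. Theorems 1 and 2 also hold for generators trained on $N$ observations, with $\sup_{P\in\mathcal P}\mathbb E_P\mathcal A_n(\mathbf G)$ in place of $\mathcal R_N$. The upper bounds are attained by $\mathbf G_{\hat\tau}$. The lower bounds cover generators of any form.

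*Proof.* The upper bounds are proved in Appendix B, the lower bounds in Appendix C, and Theorem 3 in Appendix D. ∎

The exponents differ exactly when $\alpha<2\beta$ and $p>2\alpha+3\beta$. If also $p\le\alpha+5\beta$, the observational data support the exponent of a randomised trial, but under Hypothesis 1 no efficient method attains it.

| Smoothness | Features | $r_{\rm stat}$ | $r_{\rm poly}$ |
|---|---|---|---|
| $\alpha=\beta=1$ | $p\le5$ | $2/3$ | $2/3$ |
| $\alpha=\beta=1$ | $p=6$ | $2/3$ | $3/5$ |
| $\alpha=\beta=1$ | $p>6$ | $6/(p+3)$ | $6/(p+4)$ |
| $\alpha=\beta=1/6$ | $p=1$ | $2/3$ | $3/5$ |

## 5 Conclusion

We determined the statistical and polynomial-time exponents for learning a dose-response curve under selection bias, and for approaching the optimum of the counterfactual game. Only the computational lower bounds rely on Hypothesis 1. Our results concern additive responses with $\beta\le\alpha\le1$. Other smoothness ranges, and curves whose shape varies continuously with the features, remain open. The hard curves have many narrow dips, so it is also natural to ask whether monotonicity removes the gap.

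## Broader Impact

Observational data can contain information about dosages that no efficient algorithm can use. Sample-size calculations based on minimax theory alone may therefore be optimistic. Our bounds are worst-case statements and do not assess any method on a particular clinical dataset.

## References

[1] I. Bica, J. Jordon, M. van der Schaar. Estimating the effects of continuous-valued interventions using generative adversarial networks. *NeurIPS*, 2020.

[2] J. Yoon, J. Jordon, M. van der Schaar. GANITE: Estimation of individualized treatment effects using generative adversarial nets. *ICLR*, 2018.

[3] S. Tamano, M. Imaizumi. Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206.

[4] A. Luedtke, K. Fukumizu. DoubleGen: Debiased generative modeling of counterfactuals. arXiv:2509.16842.

[5] M. Bonvini, E. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825.

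[6] S.-J. Kim, K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

[7] E. Kennedy, S. Balakrishnan, J. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.

[8] S. Liu, M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

[9] S. van de Geer, A. Muro. The additive model with different smoothness for the components. arXiv:1405.6584.

[10] M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[11] S. Bhattacharya, S. Sen. Causal inference under interference: Computational barriers and algorithmic solutions. arXiv:2512.08252.

[12] J. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods*, 1994.

[13] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

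[14] P. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 2001.

[15] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

[16] Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.

[17] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[18] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[19] B. Hajek, Y. Wu, J. Xu. Computational lower bounds for community detection on random graphs. *COLT*, 2015.

[20] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[21] M. Neykov, S. Balakrishnan, L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 2021.

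[22] E. Mammen, S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 1997.

[23] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[24] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A Notation

Throughout, $N$ is large and $\ell=\log N$. The symbol $\lesssim$ hides a constant and $\lessapprox$ hides a fixed power of $\ell$, uniformly over $\mathcal P$. We write $\Lambda$ for a sufficiently large fixed power of $\ell$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

## B Proofs of the upper bounds

Let $\tau_0$ be the cellwise average of $\tau$. Then $\tau_0\in\mathcal V$, and both $\|\tau-\tau_0\|_1$ and $\|\tau-\tau_0\|_2^2$ are at most $1/N$. All our curves are bounded by $1$, so events of probability $O(1/N)$ may be ignored.

Let $\mathcal E_{K,\rho}$ be the family of unions of cells with $K$ components and length $\rho$. It has at most $(N+1)^{2K}$ members. Put
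$$\mathcal F=\{Y\}\cup\big\{1\{D\ge j/N\}:0\le j<N\big\}.$$
For $t\in\mathcal V$, the residual $R_t$ is a linear combination of members of $\mathcal F$ whose absolute coefficients sum to at most $3$. To estimate (1) uniformly in $t$, it therefore suffices to estimate $B_\eta(1_EF,F')$ for $F,F'\in\mathcal F$ and extend linearly.

### B.1 Common lemmas

**Lemma 1.** Put $\epsilon_\eta(E)=6\eta^\beta\min(\eta^\alpha,\rho)+4/N$.

(a) For all $\eta$ and $E$, $|T_\eta(E,\tau_0)|\le\epsilon_\eta(E)$.

(b) If $t\in\mathcal V$ and $\|t-\tau_0\|_2^2\ge1/N$, there are $E$ and $a\in(0,1]$ such that $K\le2/a$, $\|t-\tau_0\|_2^2\lesssim\ell a^2\rho$, and $|T_\eta(E,t)|\ge a\rho/16-\epsilon_\eta(E)$ for all $\eta$.

*Proof.* Let $P_E(x)=\mathbb P(D\in E\mid X=x)$ and $\bar R(x)=\mathbb E[R_t\mid X=x]$. Symmetrising in $x,x'$ gives
$$\begin{aligned}T_\eta(E,t)={}&\int f\,\Pi_\eta f\ \mathrm{Cov}\big(1_E,(\tau-t)(D)\mid X=x\big)\,\mathrm dx\\&+\frac1{2\eta^p}\iint_{x\sim x'}f(x)f(x')\big(P_E(x)-P_E(x')\big)\big(\bar R(x)-\bar R(x')\big)\,\mathrm dx\,\mathrm dx'.\end{aligned}$$
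We have $1/2\le\int f\,\Pi_\eta f\le2$. The two differences are bounded by $\min(\eta^\alpha,2\rho)$ and $\eta^\beta+2\eta^\alpha\le3\eta^\beta$. Replacing $\tau$ by $\tau_0$ in the first integral costs at most $4/N$. Thus, with $e=\tau_0-t$, the score is within $\epsilon_\eta(E)$ of
$$\int f\,\Pi_\eta f\ \mathrm{Cov}\big(1_E,e(D)\mid X=x\big)\,\mathrm dx .$$
This proves (a).

For (b), let $\mu$ be a Lebesgue median of $e$. Since $\int e=0$, we have $\|e-\mu\|_2\ge\|e\|_2$. Changing signs if needed, $g=(e-\mu)_+$ satisfies $\int g^2\ge\|e\|_2^2/2$ and $g\le2$.

Values $g\le\|e\|_2/2$ contribute at most $\|e\|_2^2/4$ to this integral. The other values fall into $O(\ell)$ dyadic ranges $(2a,4a]$. Hence some $a\le1$ satisfies $a^2|\{g>2a\}|\gtrsim\|e\|_2^2/\ell$.

The number of jumps of $1\{g>z\}$ integrates over $z$ to the variation of $g$, which is at most $2$. For some $z\in[a,2a]$, the set $E=\{g>z\}$ therefore has at most $1+1/a\le2/a$ components. It contains $\{g>2a\}$.

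Finally, let $D,D'$ be independent draws from $\pi(\cdot\mid x)$. The conditional covariance equals
$$\mathbb E\big[1_E(D)1_{E^c}(D')(e(D)-e(D'))\big].$$
The integrand is nonnegative, and it is at least $a$ when $D\in E$ and $e(D')\le\mu$. That event has probability at least $(\rho/2)(1/4)$, which proves (b). ∎

**Lemma 2.** Fix $\eta\in\mathcal H$, $H\ge1$ and a family of at most $N^{10H}$ pairs $(F,F')$. Suppose each pair satisfies $|F|\le(1+|Y|)1_A(D)$ and $|F'|\le(1+|Y|)1_{A'}(D)$ for some sets with $|A||A'|\le v$. With probability at least $1-N^{-10}$, every pair satisfies
$$|U_\eta(F,F')-B_\eta(F,F')|\lessapprox\sqrt{vH/m_\eta}+H/m_\eta .$$

*Proof.* The sum defining $U_\eta$ has independent contributions from at most $N^2$ cubes. Each cube holds a Poisson number of patients with mean at most $N\eta^p\le1$.

Set a contribution to zero if its cube has more than $\ell$ patients or an outcome with $|Y|>\ell$. This occurs with negligible probability and, by Cauchy–Schwarz, changes the expectation negligibly. A truncated contribution is $O(\ell^4)$ and has second moment $O(\ell^6(N\eta^p)^2v)$. The total variance is therefore $O(\ell^6m_\eta v)$. Bernstein's inequality and a union bound finish the proof. ∎

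**Lemma 3.** Suppose $\omega_\eta(E)\ge4/N$ and $|\hat T_\eta(E,t)-T_\eta(E,t)|\le\omega_\eta(E)$ for all $\eta,E,t$. Then either $\|\hat\tau-\tau\|_2^2\lessapprox N^{-r_{\rm stat}}$, or there are $E$, $a\in(0,1]$ and $\eta_1\in\mathcal H$ such that, with $\Delta=a^2\rho$,
$$\|\hat\tau-\tau\|_2^2\lessapprox\Delta,\qquad K\le2/a,\qquad a\rho\lesssim\omega_{\eta_1}(E),\tag{3}$$
$$a\lesssim\eta^\beta\quad\text{and}\quad\Delta\lesssim a\eta^{\alpha+\beta}\qquad\text{whenever }\eta_1\le\eta<\eta_0.\tag{4}$$

*Proof.* By Lemma 1(a), $\tau_0$ satisfies (2), so a solution exists. We may assume $\|\hat\tau-\tau_0\|_2^2\ge1/N$. Lemma 1(b) then gives $E$ and $a$ with
$$a\rho/16\le12\eta^\beta\min(\eta^\alpha,\rho)+4\omega_\eta(E)\quad\text{for all }\eta\in\mathcal H.$$
Put $\eta_*=\max\{(a\rho/400)^{1/(\alpha+\beta)},(a/400)^{1/\beta}\}$. For $\eta\le\eta_*$, the first term on the right is below $a\rho/32$. For $\eta\ge\eta_*/2$, the inequalities in (4) hold.

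If no scale is at most $\eta_*$, then $\eta_*^p\lesssim N^{-2}$. Hence $\Delta\lesssim\eta_*^{\alpha+2\beta}\lesssim N^{-r_{\rm stat}}$. Otherwise take the largest scale $\eta_1\le\eta_*$. Either $\eta_1=\eta_0$ or $\eta_1>\eta_*/2$, as required. ∎

Write $\phi(H,m)=\sqrt{\rho H/m}+H/m$. We use two elementary consequences of Lemma 3.

**(R1)** If $a\rho\lessapprox\phi(H,m)$, then $\Delta\lessapprox H/m$, because $a\le1$. In particular, $a\rho\lessapprox\phi(K,N)$ implies $\Delta\lessapprox N^{-2/3}$, since $K\le2/\sqrt\Delta$.

**(R2)** Suppose $\eta_1\le\eta<\eta_0$ and $\Delta^jm_\eta\lessapprox\eta^s$ with $j\in\{2,3\}$. If $p\le s$, then $\Delta\lessapprox N^{-2/3}$. If $p>s$, substituting $\eta\gtrsim\Delta^{1/(\alpha+2\beta)}$ from (4) gives
$$\Delta\lessapprox N^{-2(\alpha+2\beta)/(p-s+j(\alpha+2\beta))}.$$

### B.2 The direct discriminator: Theorem 2(a)

Take $\omega_\eta(E)=\Lambda\phi(K,m_\eta)$. Lemma 2, with a union bound over $\eta,K,\rho$, verifies the assumptions of Lemma 3 with probability $1-O(1/N)$.

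If $\eta_1=\eta_0$, then $m_{\eta_1}\asymp N$ and (R1) gives $\Delta\lessapprox N^{-2/3}$. Otherwise (R1) gives $a\Delta m_{\eta_1}\lessapprox1$, so (4) gives $\Delta^2m_{\eta_1}\lessapprox\eta_1^{\alpha+\beta}$. By (R2), $\Delta\lessapprox N^{-r_{\rm poly}}$.

For the running time, return zero if some $|Y_i|>N$. Round the outcomes, and round up the right sides of (2), to precision $N^{-4}$. These errors are absorbed by the tolerances.

The conditions (2) and $t\in\mathcal V$ now define a rational polytope with coefficients of polynomial bit length. For fixed $t$ and $\eta$, the estimated score is additive over the cells of $E$, and its bound depends only on $(K,\rho)$. A dynamic program finds its maximum and minimum for each $(K,\rho)$. The state records the position, the numbers of chosen cells and components, and whether the last cell was chosen. This gives a polynomial-time separation oracle, so the ellipsoid method [24] finds a solution or certifies that none exists. ∎

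### B.3 The compressed discriminator: upper bound in Theorem 1

If $\alpha\ge2\beta$, then $r_{\rm stat}=r_{\rm poly}$ and B.2 applies. Assume $\alpha<2\beta$.

**Grouping the dosage sets.** Fix $K,\rho$, $F\in\mathcal F$ and a scale $\eta<\eta_0$. The operator $W=\Pi_\eta-\Pi_{2\eta}$ is an orthogonal projection, and
$$(B_\eta-B_{2\eta})(F_1,F_2)=\langle W\Gamma F_1,W\Gamma F_2\rangle .\tag{5}$$
For $\psi\in L^2[0,1]$, define $\Sigma(\psi)=\|W\Gamma(\psi(D)F)\|_2^2$.

The map $\psi\mapsto\Gamma(\psi F)$ has kernel $h(x,d)=f(x)\pi(d\mid x)\mathbb E[F\mid x,d]$. When $\|x-x'\|\le2\eta$, Assumptions 2 and 3 give
$$\|h(x,\cdot)-h(x',\cdot)\|_2^2\lesssim\eta^{2\beta}+\eta^\alpha\lesssim\eta^\alpha .$$
Since $W$ annihilates functions that are constant on cubes of side $2\eta$, the quadratic form $\Sigma$ has trace $O(\eta^\alpha)$.

Put $H_\eta=\lceil(m_\eta\eta^{\alpha+2\beta})^{1/2}\rceil$, and let $Q$ project onto $H_\eta$ leading eigenvectors of $\Sigma$. The vectors $Q1_E$, for $E\in\mathcal E_{K,\rho}$, lie in a ball of radius $\sqrt\rho$. A maximal $\sqrt{\rho/H_\eta}$-separated subset has at most $(1+2\sqrt{H_\eta})^{H_\eta}\le N^{H_\eta}$ members. Also,
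$$\Sigma(\psi)\le\mathrm{tr}(\Sigma)\big(\|Q\psi\|_2^2+\|\psi\|_2^2/H_\eta\big).$$
Hence some map $E\mapsto E'$ from $\mathcal E_{K,\rho}$ to itself takes at most $N^{H_\eta}$ values and satisfies $\Sigma(1_E-1_{E'})\lesssim\rho\eta^\alpha/H_\eta$.

Use the second sample to compute $\hat\Sigma(\psi)=(U_\eta-U_{2\eta})(\psi F,\psi F)$. By (5) and Lemma 2 with $v=4\rho^2$, its error over all differences $\psi=1_E-1_{E'}$ is $\lessapprox\nu_\eta$, where
$$\nu_\eta=\rho\sqrt{K/m_\eta}+K/m_\eta .$$
Among maps with at most $N^{H_\eta}$ values, choose $E\mapsto E_\eta$ to minimise $\max_E\hat\Sigma(1_E-1_{E_\eta})$. Then
$$\Sigma(1_E-1_{E_\eta})\lessapprox\rho\eta^\alpha/H_\eta+\nu_\eta\quad\text{for all }E\in\mathcal E_{K,\rho}.\tag{6}$$

**Estimating the scores.** For $\eta'\in\mathcal H$ and $F'\in\mathcal F$, estimate $B_{\eta'}(1_EF,F')$ from the first sample by
$$U_{\eta_0}(1_EF,F')+\sum_{\eta'\le\eta<\eta_0}(U_\eta-U_{2\eta})(1_{E_\eta}F,F').$$
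Condition on the second sample. By Lemma 2, the sampling error is $\lessapprox\phi(K,N)$ in the first term and $\lessapprox\phi(H_\eta,m_\eta)$ in each summand.

The function $\Gamma F'$ is $\beta$-Hölder, so $\|W\Gamma F'\|_2\lesssim\eta^\beta$. By (5), (6) and Cauchy–Schwarz, replacing $E$ by $E_\eta$ changes the mean of a summand by
$$\lessapprox\sqrt{\rho\eta^{\alpha+2\beta}/H_\eta}+\eta^\beta\sqrt{\nu_\eta}\ \le\ \phi(H_\eta,m_\eta)+\eta^\beta\sqrt{\nu_\eta}.$$
After union bounds over $\eta,K,\rho$ and $F$, Lemma 3 applies with probability $1-O(1/N)$ and
$$\omega_{\eta'}(E)=\Lambda\Big[\phi(K,N)+\sum_{\eta'\le\eta<\eta_0}\big(\phi(H_\eta,m_\eta)+\eta^\beta\sqrt{\nu_\eta}\big)\Big].$$

**The rate.** There are $O(\ell)$ terms, so by (3) one of them is $\gtrapprox a\rho$. If it is $\phi(K,N)$, then (R1) applies. Otherwise one of the following holds at a scale $\eta$ satisfying (4).

1. $a\rho\lessapprox\phi(H_\eta,m_\eta)$. Then $\Delta\lessapprox\sqrt{\eta^{\alpha+2\beta}/m_\eta}+1/m_\eta$ by (R1). Hence $\Delta^2m_\eta\lessapprox\eta^{\alpha+2\beta}+\Delta\lesssim\eta^{3\beta}$.
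2. $a\rho\lessapprox\eta^\beta\sqrt{K/m_\eta}$. Then $\Delta^2m_\eta\lessapprox a\eta^{2\beta}\lesssim\eta^{3\beta}$.
3. $a\rho\lessapprox\eta^\beta\sqrt\rho\,(K/m_\eta)^{1/4}$. Then $a\Delta^2m_\eta\lessapprox\eta^{4\beta}$, so $\Delta^3m_\eta\lessapprox\eta^{\alpha+5\beta}$.

Apply (R2) with $(j,s)=(2,3\beta)$ or $(3,\alpha+5\beta)$. Both give the denominator $p+2\alpha+\beta$. Thus $\Delta\lessapprox N^{-r_{\rm stat}}$. ∎

## C Proofs of the lower bounds

Taking $f=\pi=1$ and a constant baseline gives Gaussian regression with uniform design. The lower bound for Lipschitz regression [23] yields $\mathcal R_N\gtrsim N^{-2/3}$. Centring the curve does not affect this, since its mean can be estimated with squared error $O(1/N)$.

It remains to treat exponents below $2/3$. These require $p>2\alpha+3\beta$, which we now assume.

### C.1 A family of observational studies

Fix $c_0>0$ and set $r_0=\lceil1/c_0\rceil+1$, $\kappa=\ell^{-2}$ and $\theta=\kappa^{r_0}$. Consider $\eta>0$ and integers $J,k$ satisfying
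$$N^{-2}\le\eta^p\le N^{-1-c_0},\qquad1\le k\le\eta^{-\beta},\qquad\rho:=k/J\le\eta^\alpha.\tag{7}$$
Put $\sigma=\theta\eta^\beta$ and $m=N^2\eta^p$.

Divide $[0,1/2)$ into $J$ equal bins. For a set $S$ of $k$ bins, let $u_S$ be the indicator of their union, and let $v_S=u_S-\rho1_{[1/2,1]}$. Then $\int v_S=0$ and $\|v_S\|_1=\rho$.

Let $h(x)=\prod_{i=1}^p\cos(\pi x_i/2)1\{|x_i|\le1\}$. With independent standard Gaussians $\xi_z$, define
$$\lambda(x)=\sum_{z\in\mathbb Z^p}\xi_zh(x/\eta-z),\qquad w(x)=e^{\theta\lambda(x)-\theta^2/2}.$$
Since $\sum_zh(x-z)^2=1$, each $\lambda(x)$ is standard Gaussian. Take $f=1$ and
$$\pi(d\mid x)=1+(\min\{w(x),2\}-1)v_S(d),\quad b=\sigma\lambda-\frac{\sigma\theta\rho}2,\quad\tau_S=-\sigma\theta\Big(u_S-\frac\rho2\Big).\tag{8}$$

**Lemma 4.** With probability $1-o(1)$ over $\xi$, the distribution (8) belongs to $\mathcal P$ for every $S$.

*Proof.* Only $O(N^2)$ coefficients are involved, and with probability $1-o(1)$ all have $|\xi_z|\le\ell$. On this event, $|\lambda|\lesssim\ell$ and
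$$|\lambda(x)-\lambda(x')|\lesssim\ell\min(1,\|x-x'\|/\eta).$$
Thus $w=1+o(1)$ and $b=o(1)$ uniformly. By (7), the Hölder constants of $b$ and $\pi$ in Assumption 3 are $O(\theta\ell)=o(1)$. The variation of $\tau_S$ is at most $2k\sigma\theta\le2\theta^2$. ∎

### C.2 Simulating a study from coins

A *bin coin* for $j$ is a random sign with mean $\kappa\eta^\beta1\{j\in S\}$. A *pair coin* for $j,j'$, possibly equal, is a random sign with mean $\kappa1\{j,j'\in S\}$. Given $S$, each request returns a fresh independent coin.

**Lemma 5.** There is a procedure that does not know $S$, runs in time polynomial in $N$ and $J$, and has the following properties.

(a) It chooses at most $M=2m\ell^3$ tuple lengths, each at most $r_0$, and fills the tuples with independent uniform dosages. It requests a bin coin for each of these dosages in $[0,1/2)$, and a pair coin for each two such dosages in the same tuple.

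(b) It outputs $N$ observations. Uniformly in $S$, their law is within $o(1)$ in total variation of a mixture of laws $P^{\otimes N}$, where each $P\in\mathcal P$ has curve $\tau_S$.

*Proof.* By Lemma 4, it suffices to approximate the mixture of (8) over all $\xi$.

**Clusters.** Draw $N$ uniform feature vectors, and join two when their distance is below $2\eta$. Different connected components, or clusters, depend on disjoint sets of coefficients $\xi_z$. Given the features, their records are therefore independent under the mixture.

Counting trees on $r_0+1$ points shows that some cluster exceeds size $r_0$ with probability $O(N(N\eta^p)^{r_0})=o(1)$. The expected number of edges is $O(m)$. So with probability $1-o(1)$, there are at most $m\ell$ clusters of size two or more. If either bound fails, request nothing and output arbitrary data.

**The law of a cluster.** Consider a cluster $x_1,\dots,x_r$, and let $\mathbf C$ be the covariance matrix of $(\lambda(x_i))_i$. For dosages $d_1,\dots,d_r$, write $u_i=u_S(d_i)$ and $v_i=v_S(d_i)$.

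The probability that $w(x_i)>2$ is negligible. By Cauchy–Schwarz, the density of the cluster's dosages and outcomes differs negligibly in $L^1$ from
$$q(d,y)=\mathbb E\prod_{i=1}^r\big(1-v_i+v_iw(x_i)\big)\,\varphi_1\big(y_i-\sigma\lambda(x_i)+\sigma\theta u_i\big),$$
where $\varphi_V$ is the centred Gaussian density with covariance $V$.

For $g\in\{0,1\}^r$, put $\Omega_g=\prod_iv_i^{g_i}(1-v_i)^{1-g_i}$ and $\Psi(g)=\sum_{i<j}\mathbf C_{ij}g_ig_j$. Weighting the Gaussian law by $\prod_iw(x_i)^{g_i}$ gives it mass $e^{\theta^2\Psi(g)}$ and shifts its mean to $\theta\mathbf Cg$. Expanding the product therefore yields
$$q(d,y)=\sum_g\Omega_g\,e^{\theta^2\Psi(g)}\,\varphi_{\mathbf I+\sigma^2\mathbf C}\big(y-\sigma\theta(\mathbf Cg-u)\big).\tag{9}$$

For $r=1$ and $d<1/2$, only $g=u$ contributes, and $q=\varphi_{1+\sigma^2}(y)$. For $r=1$ and $d\ge1/2$, we have $u=0$ and $v=-\rho$. Thus (9) does not depend on $S$ for an isolated patient.

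**Expanding the likelihood.** Fix $d$ and $y$ with $\max_i|y_i|\le\ell$. Regard $L=q(d,y)/\varphi_{\mathbf I}(y)$ as a function of free bits $u_i$, one for each $i$ with $d_i<1/2$. The remaining $u_i$ are zero.

Each ratio of Gaussian densities in $L$ equals $1+O(\sigma^2\ell^2+\sigma\theta\ell)=1+O(\sigma)$. Moreover, $\sum_g\Omega_g=1$ and $\sum_{g\ne u}|\Omega_g|=O(\rho)$. Since $\rho\theta^2\le\sigma$, it follows that
$$L=e^{\theta^2\Psi(u)}+O(\sigma).$$
We have $\Psi(u)=0$ when at most one bit is nonzero. Möbius inversion now gives
$$L=1+\sum_Ac_A\prod_{i\in A}u_i,\qquad c_A=\begin{cases}O(\sigma),&|A|\le1,\\O(\theta),&|A|\ge2.\end{cases}$$
The coefficients can be computed from (9) without knowing $S$.

**Rejection sampling.** Let $\zeta_i$ and $\zeta_{ij}$ be the bin and pair coins for these dosages. In the expansion of $L$, replace each monomial of degree one by $\zeta_i/(\kappa\eta^\beta)$. Replace each monomial $u_{i_1}\cdots u_{i_s}$ with $s\ge2$ by
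$$\kappa^{1-s}\zeta_{i_1i_2}\zeta_{i_2i_3}\cdots\zeta_{i_{s-1}i_s}.$$
The result $\hat L$ is unbiased for $L$, and $|\hat L-1|=O(\theta\kappa^{1-r_0})=o(1)$.

For each cluster, draw $\lceil\ell^2\rceil$ proposals with uniform dosages and standard Gaussian outcomes. Reject a proposal if some $|y_i|>\ell$. Otherwise accept it with probability $\hat L/2$, using fresh coins. Keep the first accepted proposal.

Its density is proportional to $q\,1\{\max_i|y_i|\le\ell\}$, which differs negligibly from the cluster density. Each proposal succeeds with probability at least $1/3$, so failure is negligible. These errors add over at most $N$ clusters, proving (b).

Isolated patients need no coins, since $c_{\{1\}}=0$ for them. This proves (a). ∎

A polynomial-time estimator reads only polynomially many digits. The procedure uses uniform and Gaussian variables and elementary functions. Implementing these with sufficiently many, but polynomially many, bits changes the law of those digits negligibly.

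**Lemma 6.** Suppose $\mathcal R_N(\hat\tau)=o(\sigma^2\theta^2\rho)$ along a sequence of sample sizes. Along that sequence, the coins of Lemma 5 yield a set $\hat S$ with $|\hat S\triangle S|\le k/10$ with probability $1-o(1)$, uniformly in $S$. This takes polynomial time if $\hat\tau$ does.

*Proof.* Apply $\hat\tau$ to the simulated study, and evaluate it at a uniform point of each bin. Include the bin in $\hat S$ if the value is below the midpoint of the two values of $\tau_S$.

A mistake requires an error of at least $\sigma\theta/2$, and each bin has length $1/(2J)$. Under the mixture in Lemma 5(b), therefore,
$$\mathbb E|\hat S\triangle S|\le8J\,\mathcal R_N(\hat\tau)/(\sigma\theta)^2=o(k).$$
Markov's inequality and Lemma 5(b) finish the proof. Evaluating $\hat\tau$ only to within $1/N$ does not affect the bound, since $\mathcal R_N\gtrsim N^{-2/3}$. ∎

### C.3 The lower bound in Theorem 1

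Choose $\eta$ so that $m=\eta^{-\alpha-\beta-\min(\alpha,2\beta)}$. Set $k=\lfloor\eta^{-\beta}\rfloor$ and $J=\lceil k\eta^{-\alpha}\rceil$. Since $p>2\alpha+3\beta$, condition (7) holds for some $c_0>0$. Let $S$ be uniform among sets of $k$ bins.

The requests are independent of $S$. A coin with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair coin. By Lemma 5(a), the information about $S$ in all requests and coins is therefore
$$\mathrm I\lesssim M\kappa^2(\rho\eta^{2\beta}+\rho^2)\lesssim\eta^{-\beta}/\ell=o(k).$$

If a fixed set $A$ satisfies $|A\triangle S|\le k/10$, then $|A|\le1.1k$ and $S$ contains at least $0.9k$ of its elements. This has probability at most $2^{1.1k}\rho^{0.9k}\le e^{-k}$. Fano's inequality for approximate recovery gives
$$\mathbb P(|\hat S\triangle S|\le k/10)\le(\mathrm I+\log2)/k=o(1).$$
By Lemma 6, the minimax risk is $\gtrsim\sigma^2\theta^2\rho\asymp\theta^4\eta^{\alpha+2\beta}=\theta^4N^{-r_{\rm stat}}$. ∎

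### C.4 Proof of Theorem 2(b)

We may take $\delta$ small and rational. Choose
$$N^2\eta^{p+\alpha+3\beta}=\ell^{-3},\qquad J=\lceil\eta^{-\alpha-\beta}\rceil,\qquad\gamma=\frac\beta{\alpha+\beta}-\frac\delta2,\qquad k=\lfloor(J+2)^\gamma\rfloor-2 .$$
Then $0<\gamma<1/2$, $J\le N$ and $\rho\asymp\eta^\alpha J^{-\delta/2}$, and (7) holds. Also $M=2\eta^{-\alpha-3\beta}$ and $\sigma^2\theta^2\rho\gtrapprox N^{-r_{\rm poly}-\delta/2}$.

Suppose a polynomial-time estimator violates Theorem 2(b) for infinitely many $N$. It then satisfies the assumption of Lemma 6 along this sequence. We use it to find a planted clique of size $k+2$ in a graph on $J+2$ vertices.

**The number of coins.** A given bin is requested $O(M/J)=O(\eta^{-2\beta})$ times in expectation. A given pair is requested $O(M/J^2)=O(\eta^{\alpha-\beta})=O(1)$ times. Given their lengths, the tuples are independent and each makes boundedly many requests.

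By Chernoff's bound, with probability $1-o(1)$ it suffices to have $\lfloor\ell^2\eta^{-2\beta}\rfloor$ coins per bin and $\lfloor\ell^2\rfloor$ coins per pair. In both cases we need a batch of $s$ coins with common mean either $0$ or $\mu$, where $s\mu^2\le\ell^{-2}$.

**One edge gives one batch.** Let $P_0$ and $P_1$ be the laws of a batch with means $0$ and $\mu$. If the edge is present, sample from $P_1$. If it is absent, sample from the normalised measure $(2P_0-P_1)_+$. Both laws are exchangeable, so they can be sampled in polynomial time by first drawing the number of positive signs.

A clique edge produces $P_1$. A fair edge produces a law within $O(P_1(\mathrm dP_1/\mathrm dP_0>2))$ of $P_0$ in total variation. The log likelihood ratio is at most $\mu\sum_i\zeta_i$, which has mean $s\mu^2$ under $P_1$. By Hoeffding's inequality, the error is at most $e^{-c\ell^2}$ for some $c>0$, and hence negligible.

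**The reduction.** For every ordered pair of distinct vertices $z_1,z_2$, identify the other $J$ vertices with the bins. Use edge $z_1j$ for the bin coins of $j$, edge $z_2j$ for the pair coins of $(j,j)$, and edge $jj'$ for the pair coins of $j\ne j'$. Run Lemma 6. Output the vertices with at least $0.8k$ neighbours in $\hat S$.

Condition on the planted clique, and consider the run in which $z_1,z_2$ are its first two vertices. Let $S$ be the rest of the clique. The edges used are distinct and independent, so the batches jointly have the required law up to negligible error. Thus $|\hat S\triangle S|\le k/10$ with probability $1-o(1)$.

Since $k$ grows as a power of $J$, with probability $1-o(1)$ every vertex outside the clique has at most $0.6k$ neighbours in $S$. Such a vertex has at most $0.7k$ neighbours in $\hat S$, whereas each clique vertex has at least $0.9k-1$. This run therefore outputs the clique.

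Given a graph, try all of the polynomially many $N$ that correspond to its size. Declare it planted if some run returns a clique of size $k+2$. An unplanted graph contains such a clique with probability $o(1)$. Both errors tend to zero along an infinite sequence of graph sizes, contradicting Hypothesis 1. ∎

## D Proof of Theorem 3

**From estimators to generators.** Condition on the training data and put $e=\tau-\hat\tau$. Under $\mathbf G_{\hat\tau}$, the outcomes are $\tilde Y_j=V+\hat\tau(\tilde D_j)$, where $V=b(X)+e(D)+\varepsilon$. Comparing the conditional law of $V$ with $\mathcal N(b(X),1)$ gives
$$\mathcal A_n(\mathbf G_{\hat\tau})\le n\,\mathrm I(j^*;V\mid X,\tilde D)\le\frac n2\,\mathbb E\,e(D)^2\le n\|e\|_2^2 .$$
This transfers both upper bounds.

**From generators to estimators.** Fix any trained generator. Let $P_j$ be the law of $\tilde Y$ given $X,\tilde D$ and $j^*=j$, and let $\bar P$ be its law given only $X,\tilde D$.

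By overlap, each position has conditional probability at least $1/(4n)$. The $j$th term of $\mathcal A_n$ is thus at least $\mathbb E\,\mathrm{KL}(P_j\|\bar P)/(4n)$. Pinsker's inequality and the triangle inequality give
$$\mathcal A_n(\mathbf G)\gtrsim\mathbb E\,\mathrm{TV}(P_1,P_2)^2\ge\tfrac1n\,\mathbb E\big[\mathrm{TV}(P_1,P_2)^2\mid j^*=1\big].$$

Given $j^*=1$, the pair $(X,\tilde D_1)$ has the observational law and $\tilde D_2$ is independent and uniform. The second outcome is generated under $P_1$ and real under $P_2$. Testing it against $y\mapsto e^{\mathrm iy}$ and applying Jensen's inequality yields
$$\int_0^1\big|\mathbb Ee^{\mathrm i\mathbf G(O,Z)(u)}-\mathbb Ee^{\mathrm iY(u)}\big|^2\,\mathrm du\lesssim\mathcal A_n(\mathbf G).\tag{10}$$

The number $z=\mathbb Ee^{\mathrm iY(u)}$ has modulus at least $e^{-1/2}\cos1$. Its principal argument is $\tau(u)+c\in[-2,2]$, where $c=\mathrm{Arg}\,\mathbb Ee^{\mathrm ib(X)}$. It stays a fixed distance from the branch cut, so $|\mathrm{Arg}\,z'-\mathrm{Arg}\,z|\lesssim|z'-z|$ for every complex $z'$, with the convention $\mathrm{Arg}\,0=0$.

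Take $N$ further patients and define
$$\tilde\tau(u)=\mathrm{Arg}\Big(\frac1N\sum_{j=1}^Ne^{\mathrm i\mathbf G(O_j,Z_j)(u)}\Big).$$
By (10), $\mathbb E\|\tilde\tau-\tau-c\|_2^2\lesssim\mathbb E\mathcal A_n(\mathbf G)+1/N$. Subtracting the average of $\tilde\tau$ at $N$ independent uniform dosages removes $c$ with error of the same order.

We obtain an estimator based on $2N$ observations with
$$\mathcal R_{2N}\lesssim\sup_{P\in\mathcal P}\mathbb E_P\mathcal A_n(\mathbf G)+1/N .$$
It is polynomial-time whenever the generator is, because evaluating the generator to within $1/N$ does not change the bound. Both lower bounds follow. ∎
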